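# Noise constrained convex regularization under a tangential cone condition, at the worst-case matrix-vector cost of conjugate gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear inverse problem with singular values $O(j^{-p})$ and noise level $\delta$, conjugate gradients reaches the error $O(\delta^\theta)$ allowed by a Hölder source condition in $O(\delta^{-(1-\theta)/(p+1)})$ matrix-vector products. We show that this count requires neither a quadratic regularizer nor a linear forward operator. The regularizer may be any closed convex function with bounded sublevel sets on a Hilbert space. The forward operator must satisfy a condition of tangential cone type with a known constant below $1/3$, and its derivatives must have norm at most one. If their singular values are uniformly $O(j^{-p})$ and the problem is Hölder stable with exponent $\theta<1$ at the true solution, then a projection method attains the same error and the same count without knowing $p$ or $\theta$. Under Lipschitz stability the count is $O(\log(1/\delta))$. This method has no stopping rule, but keeps its error bound however long it runs. For strongly convex regularizers a simpler method stops by the discrepancy principle and has the same rates under a variational source condition. For $\theta<1$ the count is optimal in order, also among randomized algorithms. We count only applications of the operator, its derivative and the adjoint. The convex subproblems need none of these and are assumed to be solved exactly.

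## 1. Introduction

Many inverse problems ask for an approximation of an unknown $x^\dagger$ from data $b$ with $\|F(x^\dagger)-b\|\le\delta$, where $F$ maps between real Hilbert spaces $X$ and $Y$. Prior knowledge, such as sparsity, bounded variation or nonnegativity, is expressed by a convex function $\phi$. Together with the discrepancy principle this leads to the *noise constrained problem*

$$\min_x\ \phi(x)\quad\text{subject to}\quad\|F(x)-b\|\le\sigma,\qquad\sigma=\eta\delta,\quad\eta>1.\tag{1}$$

The error analysis of (1) rests on two properties of its solution [1]:

$$\phi(x)\le\phi(x^\dagger)\quad\text{and}\quad\|F(x)-b\|\le\sigma.\tag{2}$$

We call a point that satisfies (2) *admissible*. Every admissible point has error at most $\omega(\sigma+\delta)$, where

$$\omega(t)=\sup\{\|x-x^\dagger\|:\ \phi(x)\le\phi(x^\dagger),\ \|F(x)-F(x^\dagger)\|\le t\}$$

is the modulus of stability at $x^\dagger$.

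We ask how much it costs to find an admissible point. By a *product* we mean one evaluation of $F(x)$, $F'(x)h$ or $F'(x)^*y$. In parameter identification each product is the solution of a differential equation.

The benchmark is conjugate gradients on the normal equations (CGNE) for a linear operator $A$ with singular values $O(j^{-p})$. Let $x^\dagger$ lie in the range of $(A^*A)^\nu$ and put $\theta=2\nu/(2\nu+1)$. Then CGNE with the discrepancy principle has error $O(\delta^\theta)$ and uses

$$O\big(\delta^{-(1-\theta)/(p+1)}\big)\tag{3}$$

products [2, chapter 7]. It benefits from both $\theta$ and $p$, and knows neither.

Cornelis, Schenkels and Vanroose [3] solve (1) for linear $F$ and $\phi=\frac12\|\cdot\|^2$ with a single Golub–Kahan bidiagonalization. They ask how the projection step can be extended to other regularizers, and they leave the rate of convergence open. Their method was later extended to smooth convex regularizers [4] and, by repeated linearization, to nonlinear operators [5]. A convergent generalized Krylov method is given in [6]. We know of no bound like (3) for these methods with a non-quadratic regularizer.

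Parts of (3) are known for other methods when $F$ is linear. For strongly convex $\phi$ and the standard source condition, accelerated dual gradient methods use $O(\delta^{-1/2})$ products [7, 8]. This is (3) with $\theta=1/2$ and $p=0$. Restart schemes adapt to unknown sharpness [9], and primal-dual methods for (1) are studied in [10]. Decay of the singular values is exploited by Karmarkar, O'Carroll and Sidford [11], who obtain Schatten norm bounds for a fixed composite bilinear game on unit balls.

For nonlinear $F$, Newton methods with inner conjugate gradient iterations are analysed in [12, 13] in the quadratic setting. Gauss–Newton methods with convex regularizers are analysed in [14], where each linearized problem is solved as a whole. To our knowledge, (3) was not known for nonlinear $F$ with general convex $\phi$, even for $p=0$.

In this paper we prove (3) in that setting, under assumptions (A1)–(A4) below. The main restrictions are a tangential cone type condition with constant $c<1/3$ and a safety factor $\eta>(1+3c)/(1-3c)$. There are three results.

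- For strongly convex $\phi$, a projection method stops by the discrepancy principle at an admissible point (theorem 4.1). Under a Hölder variational source condition its cost is (3).
- For any closed convex $\phi$ with bounded sublevel sets, a second method finds an admissible point, and its output remains admissible from then on (theorem 4.2). If $\omega(t)=O(t^\theta)$, the cost is (3) for $\theta<1$ and $O(\log(1/\delta))$ for $\theta=1$ (corollary 4.3). The regularizer is not smoothed, and no bound on $x^\dagger$ or on a Lagrange multiplier is needed.
- For $\theta<1$, no deterministic or randomized algorithm improves the order (3) in the worst case (corollary 5.2).

Thus, for polynomial decay and $\theta<1$, the whole nonlinear and nonsmooth class has the same order of complexity as its linear Tikhonov members.

Section 2 states the assumptions and describes the linearization. Section 3 derives the projection methods, and section 4 proves their error and cost bounds. The lower bound is in section 5, and section 6 concludes.

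## 2. Linearization of the noise constrained problem

For a bounded operator $A$ let $s_j(A)=\inf\{\|A-B\|:\operatorname{rank}B<j\}$. These are the singular values when $A$ is compact. We make the following assumptions throughout sections 2–4.

**(A1)** The function $\phi:X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, has bounded sublevel sets, and is finite at $x^\dagger$. We let $x_0$ be a minimizer of $\phi$ and write $K=\{x:\phi(x)\le\phi(x^\dagger)\}$.

**(A2)** For each $x\in\operatorname{dom}\phi$ we have a value $F(x)$ and a bounded linear operator $F'(x)$. For a known $c\in[0,1/3)$ and all $x,z\in K$,

$$\|F(x)-F(z)-F'(z)(x-z)\|\le c\big(\|F(x)-F(x^\dagger)\|+\|F(z)-F(x^\dagger)\|\big).\tag{4}$$

**(A3)** There are numbers $1\ge s_1\ge s_2\ge\dots\ge0$ with $s_j(F'(z))\le s_j$ for all $z\in K$ and all $j$.

**(A4)** We know $\delta>0$ with $\|F(x^\dagger)-b\|\le\delta$, and $\eta>\eta_c:=(1+3c)/(1-3c)$.

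The algorithms do not know $K$, $\omega$ or the $s_j$. The choice $s_j\equiv1$ is allowed, so (A3) by itself only fixes the scaling. A regularizer with unbounded sublevel sets, such as total variation, can be restricted to any closed ball that contains $x^\dagger$.

**Remark 2.1.** A linear operator satisfies (4) with $c=0$, and then every $\eta>1$ is allowed. The usual tangential cone condition [15] has $c\|F(x)-F(z)\|$ on the right and implies (4). Condition (4) also holds, with $c=\Lambda\Omega^2$, if the derivative is $\Lambda$-Lipschitz on $K$ and $\omega(t)\le\Omega\sqrt t$ for all $t\ge0$. Indeed, the left-hand side is then at most $\Lambda(\|x-x^\dagger\|^2+\|z-x^\dagger\|^2)$.

If $\|F(x_0)-b\|\le\sigma$, then $x_0$ is admissible, so we assume the opposite. We reduce the residual in stages. Put $q=(1+c)/(2-2c)\in[1/2,1)$ and, for $i\ge0$,

$$t_i=q^{-i}(\eta-\eta_c)\delta,\qquad\sigma_i=\eta_c\delta+t_i,\qquad\delta_i=c\sigma_i+(1+c)\delta,\qquad\varepsilon_i=\tfrac12(1-3c)t_i.$$

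Then $\sigma_0=\sigma$. Let $L\ge1$ be the first index with $\sigma_L\ge\|F(x_0)-b\|$. Since $t_{L-1}<\|F(x_0)-b\|$,

$$L\le1+\frac{1}{\log(1/q)}\log\frac{\|F(x_0)-b\|}{(\eta-\eta_c)\delta}.\tag{5}$$

The stages run from $i=L$ down to $i=1$. We denote the residual linearized at $z$ by

$$\ell_z(x)=F(z)+F'(z)(x-z)-b.$$

The next lemma is a version of the residual recursion for Gauss–Newton methods in [14].

**Lemma 2.2.** *Let $i\ge1$, $z\in K$ and $\|F(z)-b\|\le\sigma_i$. Then $\|F(z)-F(x^\dagger)\|\le2\sigma_i$ and $\|\ell_z(x^\dagger)\|\le\delta_i$. Moreover, if*

$$z^+\in K\quad\text{and}\quad\|\ell_z(z^+)\|\le\delta_i+\varepsilon_i,\tag{6}$$

*then $\|F(z^+)-b\|\le\sigma_{i-1}$.*

*Proof.* We have $\|F(z)-F(x^\dagger)\|\le\sigma_i+\delta\le2\sigma_i$. Taking $x=x^\dagger$ in (4) gives $\|\ell_z(x^\dagger)\|\le c(\sigma_i+\delta)+\delta=\delta_i$.

Let $\zeta=\|F(z^+)-b\|$. Taking $x=z^+$ in (4) gives $\zeta\le\delta_i+\varepsilon_i+c(\zeta+\sigma_i+2\delta)$. Since $(1+3c)\delta=(1-3c)\eta_c\delta$,

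$$(1-c)\zeta\le2c\sigma_i+(1+3c)\delta+\varepsilon_i=(1-c)\eta_c\delta+\tfrac12(1+c)t_i.$$

Hence $\zeta\le\eta_c\delta+qt_i=\sigma_{i-1}$. ∎

It remains to achieve (6) with few products, although the level $\phi(x^\dagger)$ that defines $K$ is unknown.

## 3. Projection methods for convex regularizers

The cost of a stage will be expressed through the nondecreasing function

$$N(\kappa)=\min\{r\in\mathbb N:\ r\ge1,\ r\ge2\kappa\hat s_r\},\qquad\hat s_r=\max(s_r,2^{-r}).$$

Every integer $r\ge N(\kappa)$ satisfies $r\ge2\kappa\hat s_r$. In this section we consider stage $i$ with linearization point $z$ and write $A=F'(z)$.

### 3.1. Subspace expansion

In [3] the unknown is restricted to a Krylov subspace. Here we project the constraint instead. Let $U_k\subset Y$ be a finite dimensional subspace with orthogonal projector $P_k$, and put

$$C_k=\{x\in X:\ \|P_k\ell_z(x)\|\le\delta_i\}.$$

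This set is closed and convex, and it contains $x^\dagger$ when $\|\ell_z(x^\dagger)\|\le\delta_i$. If $A^*$ is known on $U_k$, then $P_kA$ is known, and working with $C_k$ requires no products.

Step $k=1,2,\dots$ selects a direction $d_k\in X$ and expands the subspace by

$$w_k=(I-P_k)Ad_k,\qquad U_{k+1}=U_k+\operatorname{span}\{w_k,\,AA^*w_k\}.\tag{7}$$

This takes the four products $Ad_k$, $A^*w_k$, $AA^*w_k$ and $A^*AA^*w_k$, after which $A^*$ is known on $U_{k+1}$. The regularizer determines the first new vector, and the second is an ordinary Golub–Kahan step. The second vector makes the following bound hold for any choice of directions.

**Lemma 3.1.** *The vectors $w_k$ are mutually orthogonal. If $z\in K$, then for every $r\ge1$ at most $r-1$ indices satisfy $\|w_k\|>s_r\|d_k\|$.*

*Proof.* For $j<k$, both $w_j$ and $AA^*w_j$ lie in $U_k$, which is orthogonal to $w_k$. So the $w_k$ are mutually orthogonal, and so are the $A^*w_k$. Furthermore,

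$$\|w_k\|^2=\langle w_k,Ad_k\rangle\le\|A^*w_k\|\,\|d_k\|.$$

Thus $\|w_k\|>s_r\|d_k\|$ implies $w_k\ne0$ and $\|A^*w_k\|>s_r\|w_k\|$.

Suppose that this holds for $r$ indices, and let $E$ be the span of these $w_k$. By the two orthogonality relations, $\dim E=r$ and there is $\gamma>s_r$ with $\|A^*y\|\ge\gamma\|y\|$ on $E$. For any $B$ of rank less than $r$, some unit vector $y\in E$ has $B^*y=0$, so $\|A-B\|\ge\gamma$. This contradicts (A3). ∎

The idea of charging the steps with a large model error to the singular values also appears in [11], where Schatten norms are used.

### 3.2. Strongly convex regularizers

Suppose that $\phi-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. We keep all projected constraints in a set $S$ and minimize $\phi$ over $S$. Outer approximations of this kind are classical [16], and related cuts are used for nonlinear inverse problems in [17]. The weights in step 4 are those of minimal residual smoothing [18].

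> **Algorithm 1** (strongly convex $\phi$). Set $S=X$ and $z=x_0$. For $i=L,\dots,1$:
>
> 1. Set $A=F'(z)$, $y_0=\arg\min_S\phi$, $U_1=\operatorname{span}\{\ell_z(y_0)\}$ and $k=1$.
> 2. Replace $S$ by $S\cap C_k$. Set $y_k=\arg\min_S\phi$ and $d_k=y_k-y_{k-1}$, and expand by (7).
> 3. Set $W=\sum_{j=1}^k\|w_j\|^{-2}$, with $W=\infty$ if $w_k=0$. If $W<\varepsilon_i^{-2}$, increase $k$ by one and go to step 2.
> 4. Set $z^+=W^{-1}\sum_{j=1}^k\|w_j\|^{-2}y_j$, or $z^+=y_k$ if $w_k=0$.
> 5. Replace $z$ by $z^+$. If $\|F(z)-b\|\le\sigma$, return $z$.

The value of $\mu$ is not an input.

**Lemma 3.2.** *Suppose that stage $i$ starts with $z\in K$, $\|\ell_z(x^\dagger)\|\le\delta_i$ and $x^\dagger\in S$. Put*

$$D=\big(2(\phi(x^\dagger)-\phi(y_0))/\mu\big)^{1/2}.$$

*Then the stage ends after at most $2N(D/\varepsilon_i)-1$ expansions. At its end $x^\dagger\in S$, condition (6) holds, and*

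$$\phi(z^+)\le\min_S\phi,\qquad\tfrac\mu2\|z^+-x^\dagger\|^2\le\phi(x^\dagger)-\phi(z^+).\tag{8}$$

*Proof.* Every $C_k$ contains $x^\dagger$, so $x^\dagger$ stays in $S$ and the minimizers exist. By strong convexity,

$$\tfrac\mu2\|x-y_k\|^2\le\phi(x)-\phi(y_k)\tag{9}$$

for all $x$ in the set over which $y_k$ minimizes. These sets decrease, so we may take $x=y_{k+1}$ and sum. This gives $\sum_k\|d_k\|^2\le D^2$.

Let $r=N(D/\varepsilon_i)$ and suppose that the stage has not ended after $2r-1$ expansions. Then all $w_k$ so far are nonzero. By lemma 3.1, there are $r$ of them with $\|w_k\|\le s_r\|d_k\|$. Their squared norms sum to at most $s_r^2D^2\le r^2\varepsilon_i^2$. The Cauchy–Schwarz inequality gives $W\ge\varepsilon_i^{-2}$, a contradiction.

If $\ell_z(y_{k-1})\in U_k$, which holds for $k=1$, then

$$\ell_z(y_k)=P_k\ell_z(y_k)+w_k.\tag{10}$$

The right-hand side lies in $U_{k+1}$, so (10) holds for all $k$ by induction. Write $z^+=\sum_j\lambda_jy_j$ as a convex combination. Since $\ell_z$ is affine, $y_j\in C_j$ and the $w_j$ are orthogonal,

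$$\|\ell_z(z^+)\|\le\delta_i+\Big\|\sum_j\lambda_jw_j\Big\|=\delta_i+W^{-1/2}\le\delta_i+\varepsilon_i.$$

Also $\phi(z^+)\le\sum_j\lambda_j\phi(y_j)\le\min_S\phi\le\phi(x^\dagger)$. This proves (6) and the first part of (8). For the second part, take $x=x^\dagger$ in (9), average with the weights $\lambda_j$, and use the convexity of $\phi$ and of the squared norm. ∎

### 3.3. General convex regularizers

Without strong convexity, successive minimizers can be far apart. We therefore add a trust region that restricts only the directions not yet explored. Let $V_k=\operatorname{span}\{d_1,\dots,d_{k-1}\}$, with orthogonal projector $Q_k$, and put

$$T_k=\{x\in C_k\cap\operatorname{dom}\phi:\ \|(I-Q_k)(x-z)\|\le\rho_k\}.$$

This set need not contain $x^\dagger$, so a minimizer of $\phi$ over $T_k$ may lie outside $K$. We cannot tell when this happens. However, each such step captures a component of $x^\dagger-z$ of size at least $\rho_k$, in a direction orthogonal to all earlier ones. This limits the number of such steps, and it suffices to keep the points with the smallest values of $\phi$.

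> **Algorithm 2** (stage $i$ at the point $z$, with an integer $r\ge1$). Set $U_1=\operatorname{span}\{F(z)-b\}$ and $\tau=\rho_1=\varepsilon_i\sqrt r$. For $k=1,\dots,7r$:
>
> 1. If $C_k\cap\operatorname{dom}\phi$ is empty, stop and report failure.
> 2. If $T_k\ne\emptyset$, choose $y_k\in\arg\min_{T_k}\phi$ and set $d_k=(I-Q_k)(y_k-z)$.
> 3. If $T_k=\emptyset$, let $e$ be the element of least norm in the closure of $(I-Q_k)\big((C_k\cap\operatorname{dom}\phi)-z\big)$, and set $d_k=\rho_ke/\|e\|$. No point $y_k$ is produced.
> 4. Expand by (7). If $\|w_k\|\le\tau$, call the step *accepted* and set $\rho_{k+1}=2\rho_k$. Otherwise call it *rejected* and set $\rho_{k+1}=\rho_k/2$.
>
> Among the points $y_k$ from accepted steps, select $r$ with the smallest values of $\phi$ and return their mean $z^+$. If there are fewer than $r$, report failure.

The minimum in step 2 exists by (A1), and $\|e\|\ge\rho_k$ in step 3. The directions $d_k$ are mutually orthogonal and satisfy $\|d_k\|\le\rho_k$. Given $F(z)$, the algorithm uses at most $28r+1$ products.

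For the analysis we call a step *good* if it produces a point $y_k\in K$.

**Lemma 3.3.** *If $\|\ell_z(x^\dagger)\|\le\delta_i$, then step 1 never reports failure, and*

$$\sum_{k\text{ not good}}\rho_k^2\le\|x^\dagger-z\|^2.$$

*Proof.* We have $x^\dagger\in C_k\cap\operatorname{dom}\phi$ for all $k$. By Bessel's inequality it suffices to show that every step that is not good satisfies

$$\|d_k\|=\rho_k,\qquad\langle d_k,x^\dagger-z\rangle\ge\rho_k^2.\tag{11}$$

Put $h=(I-Q_k)(x^\dagger-z)$, so that $\langle d_k,x^\dagger-z\rangle=\langle d_k,h\rangle$.

If $T_k=\emptyset$, the variational inequality for the element of least norm gives $\langle e,h\rangle\ge\|e\|^2$. Since $\|e\|\ge\rho_k$, (11) follows.

Otherwise $\phi(y_k)>\phi(x^\dagger)$. For $0<t\le1$, the point $y_k+t(x^\dagger-y_k)$ lies in $C_k\cap\operatorname{dom}\phi$ and has a smaller value of $\phi$ than $y_k$. It therefore lies outside $T_k$, that is,

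$$\|d_k+t(h-d_k)\|^2>\rho_k^2.$$

Letting $t\to0$ gives $\|d_k\|=\rho_k$. Expanding the square, dividing by $t$ and letting $t\to0$ again gives $\langle d_k,h-d_k\rangle\ge0$. This is (11). ∎

We can now prove the main result of this section.

**Theorem 3.4.** *Let $z\in K$, $\|\ell_z(x^\dagger)\|\le\delta_i$ and $r\ge N(\|x^\dagger-z\|/\varepsilon_i)$. Then algorithm 2 returns a point $z^+$ that satisfies (6).*

*Proof.* Put $D=\|x^\dagger-z\|$, $J=\lfloor\log_2(1/\hat s_r)\rfloor$ and $\rho_*=2^J\tau$. Then $0\le J\le r$ and $s_r\rho_*\le\tau$. Since $r\ge2\hat s_rD/\varepsilon_i$, we also have

$$\rho_*>\frac{\tau}{2\hat s_r}\ge\frac{D}{\sqrt r}.$$

The integer $j_k=\log_2(\rho_k/\rho_*)$ starts at $-J$. It rises by one at accepted steps and falls by one at rejected steps.

Suppose that at most $r-1$ steps are both accepted and good. We divide all steps into four classes.

1. *Accepted, with $j_k\ge0$.* Here $\rho_k^2>D^2/r$, so by lemma 3.3 at most $r-1$ of these steps are not good. The class has at most $2r-2$ members.
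2. *Rejected, with $j_k\le0$.* Here $\|w_k\|>\tau\ge s_r\rho_k\ge s_r\|d_k\|$. By lemma 3.1 the class has at most $r-1$ members.
3. *Rejected, with $j_k\ge1$.* The number $\max(j_k,0)$ starts at zero, rises by one in class 1, falls by one in class 3, and is otherwise unchanged. So this class has at most $2r-2$ members.
4. *Accepted, with $j_k\le-1$.* The number $\max(-j_k,0)$ starts at $J$, rises by one in class 2, falls by one in class 4, and is otherwise unchanged. So this class has at most $J+r-1$ members.

The total is at most $7r-6$, whereas there are $7r$ steps. Hence at least $r$ steps are accepted and good. The $r$ selected points therefore lie in $K$, and so does their mean.

By (7) we have $AV_k\subset U_k$, and also $F(z)-b\in U_k$. Since $y_k-z-d_k\in V_k$, identity (10) holds for every $y_k$. Averaging it over the selected points and using the orthogonality of the $w_k$, we obtain

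$$\|\ell_z(z^+)\|\le\delta_i+\tau/\sqrt r=\delta_i+\varepsilon_i.\qquad∎$$

The required value of $r$ depends on unknown quantities. As in scheduled restart methods [9], we try increasing budgets. Within a budget, the last stages receive the largest shares.

> **Algorithm 3** (general convex $\phi$). For $M=L,2L,4L,\dots$ perform the following *sweep*:
>
> 1. Set $z=x_0$.
> 2. For $i=L,\dots,1$, replace $z$ by the output of algorithm 2 with $r=r_i=\lceil M/\min(i^2,L)\rceil$. Abandon the sweep if failure is reported.
> 3. If $\|F(z)-b\|\le\sigma$, store $\hat x=z$, unless a point with a smaller value of $\phi$ is already stored.

## 4. Proof of convergence

For strongly convex $\phi$ we measure the regularity of $x^\dagger$ by

$$\tilde\omega(t)=\sup\Big\{\big(2(\phi(x^\dagger)-\phi(x))/\mu\big)^{1/2}:\ x\in K,\ \|F(x)-F(x^\dagger)\|\le t\Big\}.$$

A variational source condition implies $\phi(x^\dagger)-\phi(x)\le\Psi(\|F(x)-F(x^\dagger)\|)$ for an increasing function $\Psi$. In that case $\tilde\omega\le(2\Psi/\mu)^{1/2}$.

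**Theorem 4.1.** *Assume (A1)–(A4) and let $\phi$ be $\mu$-strongly convex. Then algorithm 1 terminates at an admissible point $\hat x$ with $\|\hat x-x^\dagger\|\le\tilde\omega(\sigma+\delta)$. The number of products is at most*

$$8\sum_{i=1}^LN\big(\tilde\omega(2\sigma_i)/\varepsilon_i\big).$$

*Proof.* We claim that stage $i$, if it is reached, starts with

$$x^\dagger\in S,\qquad\phi(z)\le\min_S\phi,\qquad\|F(z)-b\|\le\sigma_i.$$

This holds for $i=L$. The first two properties imply $z\in K$. Lemmas 2.2 and 3.2 therefore apply, and they carry all three properties from $i$ to $i-1$. Since $\sigma_0=\sigma$, an admissible point is returned after stage 1 at the latest. Its error bound follows from (8).

At the start of stage $i$ we have $\phi(y_0)\ge\phi(z)$ and $\|F(z)-F(x^\dagger)\|\le2\sigma_i$. Hence $D\le\tilde\omega(2\sigma_i)$ in lemma 3.2. Let $n_i=N(\tilde\omega(2\sigma_i)/\varepsilon_i)$. The stage uses two products to set up $U_1$, at most $4(2n_i-1)$ for the expansions, and one for $F(z^+)$. This is at most $8n_i-1$, which leaves room for the initial evaluation of $F(x_0)$. ∎

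**Theorem 4.2.** *Assume (A1)–(A4) and put*

$$M_*=\max_{1\le i\le L}\ \min(i^2,L)\,N\big(\omega(2\sigma_i)/\varepsilon_i\big).$$

*After at most $420M_*$ products, and at all later times, the point $\hat x$ stored by algorithm 3 is admissible. In particular, $\|\hat x-x^\dagger\|\le\omega(\sigma+\delta)$.*

*Proof.* The modulus $\omega$ is finite because $K$ is bounded. The term $i=L$ shows that $M_*\ge L$, so there is a sweep with $M_*\le M<2M_*$.

We claim that in this sweep stage $i$ starts with $z\in K$ and $\|F(z)-b\|\le\sigma_i$. This holds for $i=L$. If it holds for $i$, lemma 2.2 gives $\|\ell_z(x^\dagger)\|\le\delta_i$ and $\|z-x^\dagger\|\le\omega(2\sigma_i)$. Since $r_i\ge N(\omega(2\sigma_i)/\varepsilon_i)$, theorem 3.4 gives (6). Lemma 2.2 then gives the claim for $i-1$.

The sweep therefore ends at an admissible point. From then on the stored point has residual at most $\sigma$ and a value of $\phi$ at most $\phi(x^\dagger)$.

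It remains to count. Since $r_i\le M/i^2+M/L+1$ and $L\le M$, any sweep with budget $M$ uses at most

$$\sum_{i=1}^L(28r_i+2)\le28(\pi^2/6+2)M+2M\le105M$$

products, including the evaluations of $F$ at the new points. Together with $F(x_0)$, all sweeps up to the one considered use at most $1+105(2M-L)\le420M_*$ products. ∎

**Corollary 4.3.** *Assume (A1)–(A4) with $s_j\le aj^{-p}$ for some $p\ge0$. Suppose that $\omega(t)\le\Omega t^\theta$ for $t\ge\delta$, where $0\le\theta\le1$. Then algorithm 3 reaches and keeps the error bound $\Omega((\eta+1)\delta)^\theta$ after at most*

$$C\Big(L+\big(\Omega\,\delta^{-(1-\theta)}\big)^{1/(p+1)}\Big)\quad\text{if }\theta<1,\qquad CL\big(1+\Omega^{1/(p+1)}\big)\quad\text{if }\theta=1$$

*products. Here $C$ depends only on $c,\eta,a,p,\theta$, and $L$ is logarithmic in $1/\delta$ by (5). If $\phi$ is strongly convex and the hypothesis on $\omega$ is made on $\tilde\omega$ instead, then algorithm 1 terminates with the same error and cost bounds.*

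*Proof.* The error bounds are immediate. We have $\hat s_j\le a'j^{-p}$ with $a'=\max(a,\sup_jj^p2^{-j})$, and so

$$N(\kappa)\le1+(2a'\kappa)^{1/(p+1)}.$$

Since $\sigma_i\le\eta t_i/(\eta-\eta_c)$, we also have $\omega(2\sigma_i)/\varepsilon_i\le C\Omega\,\delta^{-(1-\theta)}q^{i(1-\theta)}$. Hence

$$N\big(\omega(2\sigma_i)/\varepsilon_i\big)\le1+C\big(\Omega\,\delta^{-(1-\theta)}\big)^{1/(p+1)}\beta^i,\qquad\beta=q^{(1-\theta)/(p+1)}.$$

The same estimate holds for $\tilde\omega$ under the corresponding hypothesis. If $\theta<1$, then $\beta<1$, so $\sup_ii^2\beta^i$ and $\sum_i\beta^i$ are finite. If $\theta=1$, we use $\min(i^2,L)\le L$ and the fact that there are $L$ stages. The claims now follow from theorems 4.2 and 4.1. ∎

**Remark 4.4.** Taking $z=x^\dagger$ in (4) gives

$$\|F'(x^\dagger)(x-x^\dagger)\|\le(1+c)\|F(x)-F(x^\dagger)\|,\qquad x\in K.$$

Stability estimates for the linear operator $F'(x^\dagger)$ therefore carry over to $F$. Consider the source condition $F'(x^\dagger)^*v\in\partial\phi(x^\dagger)$.

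- If $\phi$ is strongly convex, the subgradient inequality gives $\tilde\omega(t)^2\le2(1+c)\|v\|t/\mu$. Algorithm 1 then stops with error $O(\sqrt\delta)$ after $O(\delta^{-1/(2p+2)})$ products.
- If $\phi$ is the $\ell_1$ norm on $X=\ell_2$ and $F'(x^\dagger)$ is injective, the source condition gives $\omega(t)=O(t)$ [19]. Algorithm 3 then reaches the error $O(\delta)$ after $O(\log(1/\delta))$ products.

**Remark 4.5.** Algorithm 1 also converges without a source condition. Let $F$ be weakly sequentially closed on $K$, and let $x^\dagger$ minimize $\phi$ among the solutions of $F(x)=F(x^\dagger)$. If $x_n\in K$ and $F(x_n)\to F(x^\dagger)$, then the sequence is bounded and every weak cluster point is such a solution. Lower semicontinuity gives $\phi(x_n)\to\phi(x^\dagger)$. Hence $\tilde\omega(t)\to0$ as $t\to0$, and theorem 4.1 shows that $\hat x\to x^\dagger$ in norm as $\delta\to0$.

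## 5. A matching lower bound

We now show that the order (3) is already needed to fit the data of a linear problem. An algorithm is given $b$. It may choose its products with $A$ and $A^T$ adaptively and at random, and all other computation is free.

The proof follows the hidden random matrix method of Braverman, Hazan, Simchowitz and Woodworth [20]. Because the singular values must decay, we need hard instances whose dimension is proportional to the number of products. The instances for two-sided algorithms in [21] are much larger.

We use three facts about an $n\times n$ matrix $G_n$ with independent standard normal entries.

**(G1)** As $t\to0$, we have $f_n(t):=\Pr(s_n(G_n)\le t)=(\chi_n+o(1))t$, where
$$\chi_n=\sqrt2\,\Gamma(\tfrac{n+1}2)/\Gamma(\tfrac n2)\in[\sqrt{n/2},\sqrt n].$$
This is the value at zero of the density of the smallest singular value, which is computed in [22].

**(G2)** $\Pr(\|G_n\|>3\sqrt n)\le e^{-n/2}$ [23].

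**(G3)** The number $1/\|G_n^{-1}e_1\|$ is the distance of the first row to the span of the others. It is distributed as the absolute value of a standard normal variable.

**Theorem 5.1.** *Let $d\ge4$, $s>0$, $R>0$ and $0<\sigma\le sR/(128d)$. Suppose that a randomized algorithm uses at most $k$ products. Suppose also that, for every $A\in\mathbb R^{d\times d}$ with $\|A\|\le s$ and every $b=Ax^\dagger$ with $\|x^\dagger\|\le R$, it returns with probability at least $1/2$ a vector $x$ with $\|Ax-b\|\le\sigma$. Then $k>d/2-1$.*

*Proof.* Suppose that $k+1\le d/2$. Take $G=G_d$ and

$$A=\frac{s}{3\sqrt d}\,G,\qquad b=\frac{sR}{24\sqrt d}\,e_1.$$

This instance satisfies the hypotheses if $\|G\|\le3\sqrt d$ and $\|G^{-1}e_1\|\le8$. By (G2) and (G3), that has probability at least $1-e^{-2}-0.1>0.76$. On other instances we cut the algorithm off after $k$ products.

The overall probability of success exceeds $0.38$, so we can fix the random bits of the algorithm and retain this bound. With $\xi=8x/R$, success implies

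$$\|G\xi-e_1\|\le\gamma:=\frac{3}{16\sqrt d}.$$

We let the algorithm make one more product, $G\xi$. For $B>0$, the event

$$\mathcal E_B=\{\|G\xi-e_1\|\le\gamma,\ \|\xi\|\le B\}$$

is then determined by its queries and their answers. We estimate $\Pr(\mathcal E_B,\ s_d(G)\le t)$ from both sides. The matrix $G$ is invertible almost surely.

*Lower estimate.* Let $X_0$ and $Y_0$ be the spans of the vectors multiplied by $G$ and by $G^T$. Given the answers, $G$ is known on $X_0$ and $G^T$ is known on $Y_0$. The remaining block, from $X_0^\perp$ to $Y_0^\perp$, is conditionally standard Gaussian. This follows by induction from rotation invariance, since each query reveals at most one row or column of that block in suitable orthonormal bases.

Put $Z=(X_0+G^TY_0)^\perp$ and $n=\dim Z\ge d/2$. Condition also on the restriction of $G$ to $Z^\perp$. The restriction of $G$ to $Z$ maps into $Y_0^\perp$ and is still standard Gaussian.

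Let $H=(GZ^\perp)^\perp$, which has dimension $n$ and satisfies $G^TH\subset Z$. Let $\Pi$ be the orthogonal projector onto $Y_0^\perp$. It is injective on $H$, because $y\in H\cap Y_0$ implies $G^Ty\in Z\cap Z^\perp=\{0\}$. For $y\in H$ we have

$$G^Ty=P_ZG^T\Pi y,\qquad\|\Pi y\|\le\|y\|,$$

where $P_Z$ is the orthogonal projector onto $Z$. So $s_d(G)$ is at most the smallest singular value of the block of $G$ from $Z$ to $\Pi H$. This block is conditionally an $n\times n$ standard Gaussian matrix. Therefore

$$\Pr(\mathcal E_B,\ s_d(G)\le t)\ge\Pr(\mathcal E_B)\min_{d/2\le n\le d}f_n(t).\tag{12}$$

*Upper estimate.* Let $u$ be a unit left singular vector for $s_d(G)$. If $\mathcal E_B$ occurs and $s_d(G)\le t$, then

$$|u_1|\le\gamma+|\langle G^Tu,\xi\rangle|\le\gamma+tB.$$

By rotation invariance, $u$ is uniform on the sphere up to sign and independent of $s_d(G)$. The density of one coordinate of a uniform unit vector is at most $\sqrt{d/(2\pi)}$. Therefore

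$$\Pr(\mathcal E_B,\ s_d(G)\le t)\le0.8\sqrt d\,(\gamma+tB)f_d(t).\tag{13}$$

Combine (12) and (13), divide by $t$ and let $t\to0$. By (G1),

$$\Pr(\mathcal E_B)\,\frac{\sqrt d}{2}\le0.8\,\gamma d,$$

so $\Pr(\mathcal E_B)\le0.3$. Letting $B\to\infty$ contradicts the success probability $0.38$. ∎

**Corollary 5.2.** *Fix $p\ge0$, $0\le\theta<1$, $\Omega>0$ and $\eta>1$. Consider the linear problems with $\phi=\frac12\|\cdot\|^2$, $s_j(A)\le j^{-p}$ and $\max(\omega(t),\tilde\omega(t))\le\Omega t^\theta$ for $t\ge\delta$. There is $C'>0$ such that, for all small $\delta$, an algorithm that achieves $\|Ax-b\|\le\eta\delta$ with probability at least $1/2$ on each of these problems needs at least $C'\delta^{-(1-\theta)/(p+1)}$ products in the worst case.*

*Proof.* Take

$$R=\tfrac12\Omega\delta^\theta,\qquad d=\big\lfloor(R/(128\eta\delta))^{1/(p+1)}\big\rfloor,\qquad s=d^{-p}.$$

Then $\eta\delta\le sR/(128d)$, and $d\ge4$ for small $\delta$. The problems in theorem 5.1 satisfy $s_j(A)\le j^{-p}$, $\omega\le2R$ and $\tilde\omega\le R$, so they belong to the class. The theorem gives the claim. ∎

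## 6. Conclusions & outlook

The projection step of [3] extends to nonsmooth convex regularizers when the data constraint is projected and each new direction is followed by one Golub–Kahan step. Under (A1)–(A4), the resulting methods find an admissible point at a cost governed by the singular values and by the stability of the problem at the true solution. Neither has to be known. For polynomial decay and Hölder exponent $\theta<1$, the cost has the order known for CGNE, and this order is optimal in the worst case.

Our bounds count products only. The subproblems are convex problems in the full space with low rank constraints, and the stored subspaces grow during a stage. The methods are therefore aimed at problems in which the forward operator dominates the cost. We have not tested them numerically, and we have not analysed inexact subproblem solutions or rounding errors.

Several questions remain. Algorithm 3 can be stopped with a guarantee when an upper bound for $M_*$ is available, but we have no a posteriori stopping rule for it. We do not know whether the restriction $c<1/3$ is necessary for (3). Finally, for exponentially decaying singular values both theorems of section 4 give $O(\log^2(1/\delta))$ products, while CGNE needs $O(\log(1/\delta))$ for linear problems [2]. It is open whether the extra logarithm can be avoided for nonlinear operators.
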